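\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Topology-Awareness Generalization Bound,
with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Topology-Awareness Bound}
\institute{}
\maketitle

\begin{abstract}
A graph neural network (GNN) for node classification is trained on a few
vertices and used on all the others. Su and Wu stated that if its embedding
has distortion $\alpha$, then its risk on a test subgroup exceeds its training
risk by at most $\mathcal{O}(\alpha D)$, where $D$ is the distance from the
subgroup to the training set. We prove this theorem in two displayed lines, by
comparing each test vertex with every training vertex. This removes the
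nearest-neighbour assignment of the original proof, and with it an invalid
averaging step. Our constant contains a factor $\kappa$ determined by the
metric and the training set. For every metric and every training set, no
smaller factor is possible. In particular, the explicit constant in the
original appendix, which lacks this factor, is incorrect. One more line gives
the companion theorem on unfair generalization, under the growth condition
that its original proof uses. Without that condition, the companion theorem
holds in general only vacuously.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) map the vertices of a graph to vectors, from
which labels are predicted. In semi-supervised node classification only a few
labels are known, and accuracy on the other vertices tends to fall with their
distance from the labelled ones~\cite{ma,suwu}. A bound in terms of this
distance is useful both for assessing fairness and for choosing which vertices
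to label.

Su and Wu~\cite{suwu} measure the \emph{topology awareness} of a GNN by the
distortion $\alpha$ of its embedding relative to a metric $d_s$ on the
vertices. Their main theorem concerns a fixed graph, a training set $\V_0$, an
arbitrary test subgroup $\V_i$, and a Lipschitz read-out and loss. It asserts
that
\begin{equation}\label{eq:target}
  R(\V_i)\le R(\V_0)+\mathcal{O}\big(\alpha D_s(\V_i,\V_0)\big),
\end{equation}
where $R$ is the average loss and $D_s(\V_i,\V_0)$ is the largest distance
from a vertex of $\V_i$ to $\V_0$.

Their proof assigns to each test vertex a nearest training vertex, expands the
loss around it, bounds the resulting terms, and averages. The assignment
causes a difficulty. After averaging, each training vertex is weighted by the
number of test vertices assigned to it, and the proof replaces this weighted
average by $R(\V_0)$. The two can be far apart. Related work avoids the
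problem by assuming that the assignment is balanced~\cite{ma}, by assuming
zero training loss~\cite{sener,featprop}, or by changing one of the terms
in~\eqref{eq:target}~\cite{equilbey,mahmood,park}.

We observe that no assignment is needed. Our contributions are as follows.
\begin{enumerate}
\item We prove~\eqref{eq:target} under its stated hypotheses, for every
subgroup and every value of the training loss (Theorem~\ref{thm:main}). The
proof is one Lipschitz estimate followed by one average, and it invokes no
earlier result.
\item We show that this argument gives the best possible constant on every
finite metric space and for every training set
(Proposition~\ref{prop:sharp}). The smaller constant displayed in the appendix
of~\cite{suwu} therefore cannot be recovered by any proof.
\item We derive the second theorem of~\cite{suwu} from the same estimate, with
its implicit growth hypothesis written out (Theorem~\ref{thm:unfair}). A case
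study on a path shows why the hypothesis is needed.
\end{enumerate}

\section{Related Work}

\subsection{Topology Awareness of GNNs}
Low-distortion embeddings motivated the position-aware GNNs of You, Ying and
Leskovec~\cite{pgnn}. The framework used here and the two target statements
are due to Su and Wu~\cite{suwu}. Our first step, composing the Lipschitz
bounds, also appears in their proof, where it is applied to nearest-neighbour
pairs. We know of no later proof of their theorem.

\subsection{Generalization of GNNs}
Ma, Deng and Mei~\cite{ma} proved a PAC-Bayesian subgroup bound with a
max--min distance between aggregated features. They assume that the sets of
test vertices near the individual training vertices are disjoint and of equal
size. Park et al.~\cite{park} bound the transductive generalization gap by
Wasserstein distances, a device also used in domain adaptation~\cite{shen}.
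Behind such bounds is the standard idea of averaging a Lipschitz inequality
over a coupling, the easy half of Kantorovich--Rubinstein
duality~\cite{villani}. Our second step is the most elementary instance of
this idea, and we claim no novelty for the technique. What we add is that this
instance already proves~\eqref{eq:target}, with the optimal constant.

\subsection{Active Learning and Covering Bounds}
Sener and Savarese~\cite{sener} bound the loss on a pool by a covering radius,
assuming zero training loss. Wu et al.~\cite{featprop} adapt the argument to
GNNs and use a mean distance. Mahmood, Fidler and Law~\cite{mahmood} use a
Wasserstein distance. Equilbey~\cite{equilbey} gives a short nearest-neighbour
argument that needs no zero-loss assumption. It is the closest correct
counterpart of the argument in~\cite{suwu}, but its training loss is weighted
by the sizes of the nearest-neighbour cells, so its conclusion differs
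from~\eqref{eq:target}.

\section{Framework}

We recall the setting of~\cite{suwu} and name the constants that its
$\mathcal{O}$ notation suppresses.

\subsection{GNN Preliminaries}
As in~\cite{suwu}, the graph is fixed and has a finite vertex set $\V$. The
training set $\V_0$ is a nonempty proper subset of $\V$, and a \emph{subgroup}
is a nonempty subset of $\V\setminus\V_0$. A GNN $\M$ produces embeddings
$h_v=\M(v)$. A read-out $g$ turns them into predictions, which a loss $\loss$
with values in $[0,B]$ compares with the labels $y_v$. Embeddings, predictions
and labels lie in normed spaces, and there are finitely many classes. We write
\[
  \ell(v)=\loss(g(h_v),y_v),\qquad R(S)=\E_{v\sim S}\,\ell(v),
\]
where $\E_{v\sim S}$ is the uniform average over $S$. Thus $R(S)$ is the risk
denoted $R^{\loss}(g\circ\M,S)$ in~\cite{suwu}. Our results hold for each
realization of the labels. To say that $g$ and $\loss$ are Lipschitz means
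that
\begin{equation}\label{eq:lip}
\begin{aligned}
  \|g(h)-g(h')\|&\le B_g\|h-h'\|,\\
  |\loss(p,y)-\loss(p',y')|&\le B_1\|p-p'\|+B_2\|y-y'\|.
\end{aligned}
\end{equation}

\subsection{Structural Subgroup}
Let $d_s$ be a metric on $\V$, and let $d_{\min}$ and $d_{\max}$ be its
smallest and largest values on pairs of distinct vertices.

\begin{definition}[structural distance]
For a vertex $v$ and a subgroup $S$, set
\[
  D_s(v,\V_0)=\min_{u\in\V_0}d_s(v,u),\qquad
  D_s(S,\V_0)=\max_{v\in S}D_s(v,\V_0).
\]
\end{definition}

\begin{definition}[contrast]\label{def:contrast}
The contrast of the training set is
\[
  \kappa=\max_{v\in\V\setminus\V_0}
  \frac{\E_{u\sim\V_0}\,d_s(v,u)}{D_s(v,\V_0)}.
\]
\end{definition}

The ratio being maximized is the \emph{relative contrast} that He, Kumar and
Chang~\cite{he} use in nearest-neighbour search. It involves neither the model
nor the labels. For every training set we have
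$1\le\kappa\le d_{\max}/d_{\min}$. For shortest-path distance, $\kappa$ is
thus at most the diameter of the graph.

\subsection{Topology Awareness}
\begin{definition}[distortion]
The GNN $\M$ has distortion $\alpha\ge1$ with scale $r>0$ if
\begin{equation}\label{eq:dist}
  r\,d_s(u,v)\le\|h_u-h_v\|\le\alpha r\,d_s(u,v)
  \qquad\text{for all }u,v\in\V.
\end{equation}
\end{definition}

Let $B_y\ge0$ be any number such that
\begin{equation}\label{eq:label}
  \|y_u-y_v\|\le B_y\|h_u-h_v\|\qquad\text{for all }u,v\in\V.
\end{equation}
The proof in~\cite{suwu} invokes~\eqref{eq:label} as a smoothness assumption
on the data, although the theorem does not list it. No assumption is needed.
If $\Delta$ is the diameter of the set of classes, the left half
of~\eqref{eq:dist} shows that $B_y=\Delta/(r d_{\min})$ works for all labels
and all $\alpha$. Smoother labels allow a smaller value. Finally, put
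\[
  K=(B_1B_g+B_2B_y)\,r .
\]
This is the constant in the appendix of~\cite{suwu}, apart from an interchange
of two indices between consecutive lines there.

\section{Main Results}

We state the generalization bound and its optimality, then turn to the
comparison of two subgroups, and finally relate the argument to optimal
transport. Complete proofs are in the appendices.

\subsection{Generalization Performance and Structural Distance}

\begin{theorem}\label{thm:main}
Suppose that $\M$ has distortion $\alpha$ with respect to $d_s$ and that $g$
and $\loss$ are Lipschitz. Then every training set $\V_0$ and every subgroup
$\V_i$ satisfy
\[
  R(\V_i)\le R(\V_0)+\kappa K\,\alpha\,D_s(\V_i,\V_0).
\]
\end{theorem}

This is~\eqref{eq:target}, that is, Theorem~1 of~\cite{suwu}. Since
$\kappa\le d_{\max}/d_{\min}$, the hidden constant can be taken independent of
$\alpha$, of the subgroup and of the training set. The proof notes that $\ell$
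is $K\alpha$-Lipschitz and averages $\ell(v)-\ell(u)$ over $\V_i\times\V_0$.

The value of the constant matters. Boundedness alone gives
$R(\V_i)\le B\le(B/d_{\min})\,\alpha D_s(\V_i,\V_0)$. This has the form
of~\eqref{eq:target} but carries no information, because its error term is
never below $B$. The substance of the theorem is an error term proportional to
$K$, and among such terms ours is the smallest.

\begin{proposition}\label{prop:sharp}
Fix any finite metric space $(\V,d_s)$, any training set $\V_0$ and any $t>0$.
There are features, labels, a GNN with Euclidean embeddings and finite
distortion $\alpha$, smooth Lipschitz $g$ and $\loss$, and a subgroup $\V_i$
such that
\[
  R(\V_i)-R(\V_0)\ge\frac{\kappa}{1+t}\,K\alpha\,D_s(\V_i,\V_0)>0 .
\]
\end{proposition}

The last display of the original proof asserts the bound with $\kappa$
replaced by $1$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp},
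that bound holds for all features, labels and models exactly when $\kappa=1$.
This means that each unlabelled vertex is equally far from all the training
vertices.

\subsection{Unfair Generalization Performance on Structural Subgroups}

Theorem~2 of~\cite{suwu} assumes a small training loss and smooth $g$ and
$\loss$. It asserts that there is a $\delta>0$ such that, for all subgroups
near the training set,
\begin{equation}\label{eq:unfair}
  D_s(\V_i,\V_0)\ge\alpha\delta\,D_s(\V_j,\V_0)
  \quad\Longrightarrow\quad R(\V_i)\ge R(\V_j).
\end{equation}
Read literally, this is true for a trivial reason: if
$\delta>d_{\max}/d_{\min}$, the premise never holds. Under the stated
hypotheses, it can happen that every valid $\delta$ is vacuous in this way
(Example~\ref{ex:growth}).

The original proof uses more. It takes the loss to increase at a linear rate
$b$ away from the nearest training vertex, and it divides by $b$. Smoothness
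does not supply a positive rate, so we make growth a hypothesis, in a slightly
weaker form.

\begin{theorem}\label{thm:unfair}
In the setting of Theorem~\ref{thm:main}, let $\mathcal{S}$ be any nonempty
family of subgroups, and let $\varepsilon=\max_{u\in\V_0}\ell(u)$. Suppose
that for some $b>0$,
\begin{equation}\label{eq:growth}
  \ell(v)\ge b\,D_s(v,\V_0)\qquad\text{whenever }v\in S\in\mathcal{S}.
\end{equation}
Then~\eqref{eq:unfair} holds for all $\V_i,\V_j\in\mathcal{S}$, with
\[
  \delta=\frac{\tau}{b}\Big(K+\frac{\varepsilon}{d_{\min}}\Big)>0,
  \qquad\text{where}\quad
  \tau=\max_{S\in\mathcal{S}}
  \frac{D_s(S,\V_0)}{\E_{v\sim S}\,D_s(v,\V_0)}.
\]
\end{theorem}

One may take $\mathcal{S}$ to consist of all subgroups in a neighbourhood of
$\V_0$, and then a single $\delta$ serves for all of them. The experiments
of~\cite{suwu} group vertices by their distance to $\V_0$, and for those
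groups $\tau=1$. If also $\varepsilon=0$, then $\delta=K/b$ is the threshold
given in the original proof. For general subgroups the factor $\tau$ cannot be
dropped (Example~\ref{ex:tau}).

\subsection{Connection with Optimal Transport}

Averaging $\ell(v)-\ell(u)$ over a joint law on $\V_i\times\V_0$ gives
$R(\V_i)-R(\V_0)$ whenever both marginals are uniform, that is, whenever the
law is a coupling. The nearest-neighbour pairing generally has the wrong
second marginal. An optimal coupling gives a Wasserstein bound, which can be
better than ours for a particular subgroup. The independent coupling, which we
use, needs no construction. For a subgroup with one vertex it is the only
coupling. This explains why it loses nothing when one constant must serve all
subgroups.

\section{A Case Study on Shortest-Path Distance}\label{sec:case}

We now evaluate the results on a path, where everything can be computed
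exactly.

\paragraph{General Setup.}
We use two classes $y\in\{0,1\}$, a predicted probability $p\in[0,1]$ of class
$1$, and the probability of error
\begin{equation}\label{eq:loss}
  \loss(p,y)=p+y-2py .
\end{equation}
This loss is smooth, with $B=B_1=B_2=1$. All labels are $0$, so $B_y=0$ and
$\ell(v)=g(h_v)$. Any prescribed nonnegative vectors $h_v$ are the output of a
GNN: take them as the features and apply one unnormalized GraphSAGE
layer~\cite{sage} with identity self-weight and zero neighbour weight.

Let $m\ge3$ and $n=m^2$. The graph is the path on $\{0,1,\dots,n\}$, with
$d_s(u,v)=|u-v|$ and $h_v=v/n$. Hence $\alpha=1$ and $r=1/n$. Unless stated
otherwise, $g(h)=h$ on $[0,1]$, so that $\ell(v)=v/n$ and $K=1/n$. We twice
use the $m$-element set
\[
  T=\{1,\dots,m-1\}\cup\{n\},\qquad
  \E_{v\sim T}\,v=\frac{3m-1}{2},\qquad R(T)=\frac{3m-1}{2n}.
\]

\subsection{Graph Distance and Generalization Performance}

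\begin{example}[equality]
Let $\V_0=\{0\}$ and $\V_i=\{k\}$ with $1\le k\le n$. Then $\kappa=1$, and
both sides of the inequality in Theorem~\ref{thm:main} equal $k/n$.
\end{example}

\begin{example}[the constant must depend on the geometry]\label{ex:kappa}
Let $\V_0=T$ and $\V_i=\{n-1\}$. As $m\to\infty$, we have $R(\V_0)\to0$ and
$R(\V_i)\to1$, whereas $K\alpha D_s(\V_i,\V_0)=1/n\to0$. So the bound without
$\kappa$ fails even when the training risk is small.

Now divide the metric by $n$. Then $r=1$, and none of
$B,B_1,B_2,B_g,B_y,r,\alpha$ depends on $m$. The gap in risk still tends to
$1$, while $D_s(\V_i,\V_0)\to0$. Thus no constant depending on these
parameters alone makes~\eqref{eq:target} true on all metric spaces.
\end{example}

\subsection{Graph Distance and Unfairness}

\begin{example}[growth is needed]\label{ex:growth}
Let $\V_0=\{0\}$ and $g(h)=h(1-h)$. The read-out is smooth, the training loss
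is zero, and $\ell(n)=0<\ell(1)$. If any pair of subgroups satisfies the
premise of~\eqref{eq:unfair}, then $\delta\le n$. In that case $\V_i=\{n\}$
and $\V_j=\{1\}$ also satisfy the premise, and they violate the conclusion.
\end{example}

\begin{example}[the factor $\tau$ is needed]\label{ex:tau}
Return to $g(h)=h$, and let $\V_0=\{0\}$, $\V_i=T$, $\V_j=\{2m\}$ and
$\mathcal{S}=\{\V_i,\V_j\}$. Then $\varepsilon=0$, condition~\eqref{eq:growth}
holds with $b=K$, and Theorem~\ref{thm:unfair} gives
$\delta=\tau=2m^2/(3m-1)\le m$. On the other hand,
$D_s(\V_i,\V_0)=(m/2)\,D_s(\V_j,\V_0)$ and $R(\V_i)<2m/n=R(\V_j)$. Every valid
$\delta$ therefore exceeds $m/2\ge\tau/2$.
\end{example}

Both failures persist arbitrarily close to the training set. Multiply the
metric and the embeddings by a small $\eta>0$, and use $g(h)=h(\eta-h)$ on
$[0,\eta]$ in Example~\ref{ex:growth}. The ratios of distances and the order
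of the risks are unchanged.

\section{Conclusion and Discussion}

The generalization bound of Su and Wu follows by averaging one Lipschitz
inequality over all pairs of a test vertex and a training vertex. The argument
needs no nearest-neighbour map, no balance condition and no assumption on the
training loss, and it gives the optimal constant.

\subsection{Limitations and Future Work}
The $\mathcal{O}$ in~\eqref{eq:target} must be read for a fixed metric space,
as in the setting of~\cite{suwu}. The version that is uniform over metric
spaces is false (Example~\ref{ex:kappa}). Our optimality statement concerns
the worst case, and the bound may be loose for a trained network. For
shortest-path distance, a single edge $uv$ joining two classes forces
$K\alpha\ge B_2\|y_u-y_v\|$, which can make the bound numerically
uninformative even without $\kappa$. Equilbey~\cite{equilbey} studies this
effect for covering bounds. Finally, we do not know when training produces the
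growth condition~\eqref{eq:growth}. Our examples do not bear on the
experiments of~\cite{suwu}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For any two vertices $u$ and $v$, inequalities \eqref{eq:lip},
\eqref{eq:label} and~\eqref{eq:dist} give
\begin{equation}\label{eq:key}
  \ell(v)-\ell(u)\le(B_1B_g+B_2B_y)\,\|h_v-h_u\|\le K\alpha\,d_s(v,u).
\end{equation}
Average over all $v\in\V_i$ and $u\in\V_0$, and use
Definition~\ref{def:contrast}:
\[
  R(\V_i)-R(\V_0)\le K\alpha\,\E_{v\sim\V_i}\E_{u\sim\V_0}\,d_s(v,u)
  \le K\alpha\,\kappa\max_{v\in\V_i}D_s(v,\V_0).
\]
The maximum is $D_s(\V_i,\V_0)$. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

We make the loss decrease linearly with the distance from a single vertex.
This is the usual extremal function for transport from a point mass.

\begin{proof}
Let $w$ attain the maximum in Definition~\ref{def:contrast}, and let
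$\V_i=\{w\}$. With $(e_v)_{v\in\V}$ the standard basis of $\mathbb{R}^{\V}$,
set
\[
  h_v=\big(d_s(v,w),\ \tfrac{t}{2}\,d_{\min}\,e_v\big)
  \in\mathbb{R}\times\mathbb{R}^{\V},
\]
and realize these embeddings by a GNN as in Section~\ref{sec:case}. For
$u\ne v$, the triangle inequality gives
\[
  0<\|h_u-h_v\|\le|d_s(u,w)-d_s(v,w)|+t\,d_{\min}\le(1+t)\,d_s(u,v).
\]
Let $r$ and $\alpha r$ be the smallest and largest of the ratios
$\|h_u-h_v\|/d_s(u,v)$. Then~\eqref{eq:dist} holds, with
$0<r\le\alpha r\le1+t$.

Take the loss~\eqref{eq:loss}, all labels equal to $0$, and the read-out
$g(a,z)=1-a/d_{\max}$ on $[0,d_{\max}]\times\mathbb{R}^{\V}$. Then $B_1=1$,
$B_g=1/d_{\max}$ and $B_y=0$, so $0<K\alpha\le(1+t)/d_{\max}$. Since
$\ell(v)=1-d_s(v,w)/d_{\max}$, we obtain
\[
  R(\V_i)-R(\V_0)=\frac{\E_{u\sim\V_0}\,d_s(w,u)}{d_{\max}}
  =\frac{\kappa\,D_s(w,\V_0)}{d_{\max}}
  \ge\frac{\kappa}{1+t}\,K\alpha\,D_s(\V_i,\V_0),
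\]
and the right-hand side is positive. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:unfair}}

\begin{proof}
Write $D_i=D_s(\V_i,\V_0)$ and $D_j=D_s(\V_j,\V_0)$. Every $v\in\V_j$ is
within $D_j$ of some $u\in\V_0$, so~\eqref{eq:key} gives
$R(\V_j)\le\varepsilon+K\alpha D_j$. As $R(\V_j)>0$ by~\eqref{eq:growth}, the
numbers $\varepsilon$ and $K$ are not both zero, and hence $\delta>0$. If
$D_i\ge\alpha\delta D_j$, then
\[
  R(\V_j)\le\varepsilon+K\alpha D_j
  \le\frac{b}{\tau}\,\alpha\delta D_j
  \le\frac{b}{\tau}\,D_i
  \le b\,\E_{v\sim\V_i}\,D_s(v,\V_0)
  \le R(\V_i).
\]
The second inequality uses $\alpha D_j\ge d_{\min}$, the fourth uses the
definition of $\tau$, and the last uses~\eqref{eq:growth}. \qed
\end{proof}

\end{document}
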